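# Varying Index Coefficient Models with Collinear Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear and varying coefficient regression, exactly collinear covariates cannot all receive their own coefficients. In a varying index coefficient model they can, because each coefficient depends on its own index. We ask what can still be estimated as these indices approach one another. Suppose that the linear relations among the covariates are known, and that the $p$-dimensional index vectors form a cluster of width $\delta$ and generic shape. When the coefficient functions are linearly independent modulo constants, the indices are estimable at the root-$n$ rate, uniformly in $\delta$, if and only if every nonempty set of $s$ covariates of rank $\rho$ satisfies $s\le p(\rho-1)+1$. An eigenvector estimator attains this rate with no knowledge of the cluster. For every pattern of collinearity, with normal errors and coefficient functions bounded away from low-degree polynomials, the local minimax rate for the indices is $\min(\delta,n^{-1/2}\delta^{1-K})$. The rate for $q$ times differentiable coefficient functions, modulo polynomials, is $n^{-q/(2q+1)}+\min(1,n^{-1/2}\delta^{-K})$. For linearly independent functions we express the integer $K$ through the ranks of subsets of covariates. Without independence we give such a formula for $p=2$, and determine $K$ to within one for $p\ge3$.

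**Some Key Words:** Semiparametric regression, collinearity, profile estimation, minimax rate, matroid, super-resolution

**Short title:** Collinear Varying Index Coefficient Models

## 1 Introduction

A familiar rule of regression analysis is that an intercept and a full set of group indicators must not enter the same model. One indicator is dropped, and nothing is lost. The rule is equally harmless in varying coefficient models, but not when every coefficient has an index of its own. For example, let $Y$ measure the growth of a child, let $Z$ be a vector of exposures, and consider

$$Y=m_1(Z^T\beta_1)+m_2(Z^T\beta_2)\,1(\text{girl})+m_3(Z^T\beta_3)\,1(\text{boy})+\varepsilon. \tag{1}$$

One mixture of exposures acts on all children, and a further mixture acts on each sex. Dropping an indicator now gives a strictly smaller model.

Model (1) belongs to the class of varying index coefficient models (VICM) of Ma and Song (2013),

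$$Y=\sum\nolimits_{l=1}^d m_l(Z^T\beta_l)X_l+\varepsilon, \tag{2}$$

where the $\beta_l$ are unit vectors in $R^p$, $p\ge2$, and the coefficient functions $m_l$, or links, are unknown. It is not covered by their theory, whose Condition (C4) requires $E(XX^T|Z)$ to be nonsingular. The cases excluded by that condition include:

1. An intercept together with all indicators of one or more factors, as in (1).
2. A total together with its parts, or a collection of pairwise contrasts that contains a cycle.
3. A covariate that interacts with several indices. The extreme case $X_l\equiv1$ is the additive index model.

If the three indices in (1) coincide, we are in the model of Xia and Li (1999), and the old difficulty returns: any function can be added to $m_1$ and subtracted from $m_2$ and $m_3$. Estimation of the links must therefore deteriorate as the indices approach one another. *Does estimation of the indices deteriorate too, and how does the answer depend on the linear relations among the covariates?*

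For $S\subset\{1,\dots,d\}$, let $r(S)$ be the dimension of the span of $\{X_l:l\in S\}$, and let $r$ be the rank of all $d$ covariates. Consider index vectors in a cluster of width $\delta$ and generic shape, and links that are linearly independent modulo constants. We show that the indices can be estimated at the root-$n$ rate uniformly in $\delta$ exactly when

$$|S|\le p\{r(S)-1\}+1\quad\text{for every nonempty } S. \tag{3}$$

Absence of collinearity would mean $|S|\le r(S)$. Under (3), covariates of rank $r$ in general position can carry $p(r-1)+1$ indices rather than $r$. For instance, with $p=6$ and $r=3$ they can carry thirteen. Model (1) satisfies (3), so its indices remain root-$n$ estimable even where its links cannot be estimated consistently. When (3) fails, the worst error over $\delta$ is at least of order $n^{-1/4}$. More generally, for every pattern of collinearity we find the local minimax rates at generic shapes, both for the indices and for the links modulo polynomials.

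Several lines of earlier work are related. Later theory for model (2), such as Na et al. (2019), is mainly concerned with high dimensions. Lee et al. (2012) weaken the nonsingularity condition for varying coefficient models whose smoothing variables are observed and do not approach one another. Exact identifiability is studied by Yuan (2011) for additive index models, and by Dreesen et al. (2015) and Comon et al. (2017) for vector-valued sums of ridge polynomials. Sørensen and De Lathauwer (2015) give rank conditions for uniqueness of a tensor decomposition with one known factor, which is the noiseless problem behind our Theorem 1.

Rates that depend on a separation $\delta$ are known in super-resolution. See Batenkov et al. (2021) for one dimension, Diab and Batenkov (2026) for several dimensions, and Li et al. (2022) for the gain from independent amplitudes. Those problems are parametric and correspond to $r=1$, and we claim no novelty for the exponents in that case. To our knowledge, the dependence of the rates on a general rank function $r(S)$ is new, as is the uniform root-$n$ regime (3). That regime does not occur when $r=1<d$.

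The paper proceeds as follows. Section 2 constructs the estimator and establishes its uniform root-$n$ rate. Section 3 gives the minimax rates, and Section 4 calculates their exponents. Section 5 discusses the limits of the results. The assumptions and the proofs of the theorems are in the Appendix.

## 2 Profile Least Squares Estimation

Let $(Y_i,Z_i,X_i)$, $1\le i\le n$, be i.i.d. observations from (2). Write $X_l=a_l^T\xi$, where $\xi$ consists of $r$ linearly independent covariates and the nonzero vectors $a_l\in R^r$ are known. Then $r(S)$ is the rank of $\{a_l:l\in S\}$, and

$$E(Y|Z,X)=\xi^TF(Z),\qquad F(z)=\sum\nolimits_{l=1}^d a_l\,m_l(z^T\beta_l).$$

We assume that $Z$ has a density bounded below on the open unit ball $B$, and that $E(\xi\xi^T|Z)$ is uniformly nonsingular there. Norms of vectors and matrices are Euclidean. The loss for the indices is $\ell(\hat\beta,\beta)=\max_l\sin\angle(\hat\beta_l,\beta_l)$.

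Fix integers $q,D\ge1$ and constants $L,\varrho>0$. Let $\|g\|_{\tau,D}$ be the distance in $L_2[-\tau,\tau]$ from $g$ to the polynomials of degree less than $D$. Among $m=(m_1,\dots,m_d)$ whose derivatives of orders $0,\dots,q$ are continuous and bounded by $L$, define

$$\mathcal M_1=\{m:\|m_l\|_{1,D}\ge\varrho\text{ for all }l\},\qquad \mathcal M_2=\Big\{m:\Big\|\sum\nolimits_l c_lm_l\Big\|_{1,D}\ge\varrho\|c\|\text{ for all }c\in R^d\Big\}.$$

The first class excludes polynomial links of low degree, for which the indices need not be identifiable. The second also excludes linear relations among the links.

A cluster of indices is written as

$$\beta_l=U(1,\delta\gamma_l^T)^T/s_l,\qquad s_l=(1+\delta^2\|\gamma_l\|^2)^{1/2}. \tag{4}$$

Here $U$ is an orthogonal matrix, $\delta\in[0,1]$ is the width, and $\gamma=(\gamma_1,\dots,\gamma_d)$ is the shape, with $\gamma_l\in R^{p-1}$ and $\|\gamma_l\|<1$.

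To say which shapes are generic, let $\nu_K(x)$ be the vector of the $N_K=\binom{K+p-1}{p-1}$ monomials of degree at most $K$ in $x\in R^{p-1}$, and let $\dot\nu_K(x)$ be its Jacobian. Define the matrix $H_K(\gamma)$ by

$$H_K(\gamma)(c,b)=\sum\nolimits_{l=1}^d a_l\otimes\{c_l\nu_K(\gamma_l)+\dot\nu_K(\gamma_l)b_l\},\qquad c_l\in R,\ b_l\in R^{p-1}.$$

Let $H_{K,l}(\gamma)$ be its restriction to vectors with $b_k=0$ for $k\ne l$. Define

- $K_1$ as the least $K$ such that $H_K(\gamma)$ is injective for some $\gamma$;
- $K_2$ as the least $K$ such that each $H_{K,l}(\gamma)$ is injective for some $\gamma$.

Theorem 4 below shows that $1\le K_2\le K_1<\infty$, and that $K_2=1$ is equivalent to (3). Call $\gamma$ *regular in degree $K$* if every matrix formed from columns of $H_K(\gamma)$ has the largest rank it takes at any shape. The set $\mathcal G$ of *generic* shapes consists of those that are regular in all degrees $K\le K_1$. It is open and omits only zeros of a nonzero polynomial.

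The estimator starts from average derivatives of $F$, in the spirit of Härdle and Stoker (1989). Let $\phi_1,\phi_2,\dots$ be the monomials in $z$, multiplied by $\exp\{-1/(1-\|z\|^2)\}1(z\in B)$. Let $T$ be the $M\times rp^D$ matrix with $j$-th row $(-1)^D\int\{F\otimes\nabla^D\phi_j\}^Tdz$. A ridge function is constant in directions orthogonal to its index, so

$$T=\sum\nolimits_{l=1}^d w_l\,(a_l\otimes\beta_l^{\otimes D})^T,\qquad w_{lj}=(-1)^D\int m_l(z^T\beta_l)(\beta_l^T\nabla)^D\phi_j(z)\,dz. \tag{5}$$

The number $M$ is any fixed integer with $M\ge M_0(p,d,D,L,\varrho)$, where $M_0$ is given in Lemma A.2.

Each entry of $T$ has the form $\int_BF^T\varphi$. We estimate it by $n^{-1}\sum_iW_iY_i$, with weights that minimize

$$\sup_{G\in\mathcal F}\Big\{n^{-1}\sum\nolimits_iW_i\xi_i^TG(Z_i)-\int_BG^T\varphi\Big\}^2+n^{-2}\sum\nolimits_iW_i^2. \tag{6}$$

Here $\mathcal F$ contains all functions $\sum_la_lg_l(z^Tb_l)$ with unit vectors $b_l$ and links that are bounded by $L$ and $L$-Lipschitz. These are minimax linear weights (Donoho (1994), Hirshberg and Wager (2021)), and they require no knowledge or smoothness of the design density. Denote the resulting matrix by $\hat T$.

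Now take $D=1$. For $b\in R^p$, define the profile criterion

$$R_{n,l}(b)=\min_{y\in R^M}\big\{\|\hat T^Ty-a_l\otimes b\|^2+n^{-1}\|y\|^2\big\},$$

and let $\hat\beta_l$ minimize it over unit vectors. Profiling out $y$ shows that $\hat\beta_l$ is an eigenvector for the smallest eigenvalue of the $p\times p$ matrix

$$(a_l\otimes\mathbf I_p)^T(\mathbf I_{rp}+n\hat T^T\hat T)^{-1}(a_l\otimes\mathbf I_p).$$

This is a regularized analogue of the spectral estimator of Capon (1969). It needs no starting value and does not use $U$, $\delta$ or $\gamma$.

**Theorem 1.** *Assume Conditions (A1)–(A3) in the Appendix and inequality (3). Let $D=1$, and let $\Gamma$ be a compact subset of $\mathcal G$. There is a constant $C$ such that*

$$E\,\ell(\hat\beta,\beta)\le Cn^{-1/2}$$

*for all $n$, all $m\in\mathcal M_2$, and all indices (4) with $\gamma\in\Gamma$ and $0\le\delta\le1$.*

**Remark 1.** Model (1) shows the mechanism. Up to an error of order $n^{-1/2}$, the estimator $\hat\beta_1$ equals both $c_1\beta_1+c_2\beta_2$ and $c_1\beta_1+c_3\beta_3$ for some $c$. This only gives $c_2=O_p(n^{-1/2}/\delta)$. However, $c_2\beta_2$ moves $\hat\beta_1$ off the line through $\beta_1$ by only $O(|c_2|\delta)$, and the two factors of $\delta$ cancel.

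## 3 Minimax Rates

Fix $\gamma^0\in\mathcal G$ and a small $\eta>0$. Let $\Theta_\delta$ be the set of indices (4) with $U=\mathbf I_p$ and $\max_l\|\gamma_l-\gamma_l^0\|\le\eta$. The rates in this section are local, in the sense that an estimator may use $\Theta_\delta$. Constants in $\asymp$ do not depend on $n$ or $\delta$.

### 3.1 Rates for the index parameter $\beta$

Let $\tilde\beta\in\Theta_\delta$ come within $n^{-1/2}$ of minimizing over $\Theta_\delta$ the profile criterion

$$R_n(\beta)=\min_{w_1,\dots,w_d\in R^M}\Big\|\hat T-\sum\nolimits_lw_l(a_l\otimes\beta_l^{\otimes D})^T\Big\|.$$

**Theorem 2.** *Assume Conditions (A1)–(A4). Let $i\in\{1,2\}$, $K=K_i$, $D\ge K$ and $\gamma^0\in\mathcal G$. For every sufficiently small $\eta$ there is $\delta_0>0$ such that, for $n\ge2$ and $0<\delta\le\delta_0$,*

$$\inf_{\bar\beta}\ \sup_{\beta\in\Theta_\delta,\,m\in\mathcal M_i}E\,\ell(\bar\beta,\beta)\asymp\min\big(\delta,\ n^{-1/2}\delta^{1-K}\big).$$

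*The rate is attained by $\tilde\beta$. The lower bound holds for every $D\ge1$.*

**Remark 2.** The worst width is $\delta\asymp n^{-1/(2K)}$, where the risk is of order $n^{-1/(2K)}$. If (3) fails, then $K_2\ge2$, so (3) is necessary in Theorem 1. Independence of the links is also needed, because Theorem 4 gives $K_1\ge2$ whenever $r<d$.

**Remark 3.** When $r<d$, some shapes must be excluded from Theorem 1. Choose $l$ with $a_l=\sum_{k\ne l}\lambda_ka_k$, and let $\gamma_l^0\ne0$ and $\gamma_k=0$ for $k\ne l$. Put

$$\gamma_l(t)=(1-t)\gamma_l^0,\qquad\omega_l(t)=1/(1-t),\qquad\omega_k(t)=-t\lambda_k/(1-t).$$

Then $\sum_k\omega_k(t)a_k\otimes\nu_1(\gamma_k(t))$ is constant in $t$. Lemma A.4 with $K=2$ gives a risk of order at least $n^{-1/4}$ over $\mathcal M_2$ at $\delta=n^{-1/4}$.

### 3.2 Rates for the nonparametric functions $m_l(\cdot)$

When $r<d$, the links are not identified exactly, since constants $c_l$ with $\sum_lc_la_l=0$ can be added to them. We measure their error modulo polynomials, on an interior interval.

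**Theorem 3.** *Under the assumptions of Theorem 2, if $r<d$, then*

$$\inf_{\bar m}\ \sup_{\beta\in\Theta_\delta,\,m\in\mathcal M_i}E\max_l\|\bar m_l-m_l\|_{1/4,D}\asymp n^{-q/(2q+1)}+\min\big(1,\ n^{-1/2}\delta^{-K}\big).$$

**Remark 4.** The univariate rate is attainable if and only if $\delta$ is at least of order $n^{-1/\{2K(2q+1)\}}$. In model (1), with independent links and $q=2$, this threshold is $n^{-1/10}$. For smaller widths the indices are still root-$n$ estimable, but no estimator attains the oracle rate for all the links uniformly. Thus root-$n$ index estimates do not ensure an oracle property under collinearity.

## 4 Calculation of the Exponents

Define $\alpha=\max_{S\ne\emptyset}|S|/r(S)$, the largest ratio of a number of covariates to their rank. In matroid theory this is the fractional arboricity. It equals one exactly when $r=d$.

**Theorem 4.** *For any nonzero vectors $a_1,\dots,a_d$:*

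*(i) For every $p\ge2$,*

$$K_2=\min\{K:\ |S|+p-1\le N_K\,r(S)\text{ for every nonempty }S\}.$$

*In particular, $K_2=1$ if and only if (3) holds, and $K_2=\lfloor\alpha\rfloor$ when $p=2$.*

*(ii) For $p=2$, $K_1=\lceil2\alpha\rceil-1$.*

*(iii) For $p\ge3$, let $K_-=\min\{K:N_K\ge p\alpha\}$. Then $K_-\le K_1\le K_-+1$. Moreover $K_1=K_-$ if $\alpha=1$, or if $K_-\ge3$ and $N_{K_-}>p\lceil\alpha\rceil$.*

Table 1 lists some examples.

Table 1: The exponents for some patterns of collinearity.

| Covariates | $p$ | $K_1$ | $K_2$ |
|---|---|---|---|
| Linearly independent | any | 1 | 1 |
| Intercept and all indicators of a factor with at least two levels | any | 2 | 1 |
| Rank $r$, any $r$ of them independent | 2 | $\lceil2d/r\rceil-1$ | $\lfloor d/r\rfloor$ |

**Remark 5.** Only the value $K_1=2$ in the second row needs a further argument. Identify $\nu_2(x)$ with the quadratic form $(u+x^Tv)^2$ in $(u,v)$. The $l$-th brace in $H_2(\gamma)(c,b)$ then becomes a quadratic form divisible by $u+\gamma_l^Tv$, which vanishes only if $(c_l,b_l)=0$. There is a single relation among the $a_l$, and it involves all $d\ge3$ of them. Hence $H_2(\gamma)(c,b)=0$ makes these forms nonzero multiples of one quadratic form. For distinct $\gamma_l$ that form has three nonproportional linear factors, so it is zero.

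## 5 Discussion

In the VICM, exact collinearity affects indices and links differently. For generic shapes, both rates are governed by one integer, and for linearly independent links this integer depends only on $p$ and the ranks of subsets of covariates. Inequality (3) can therefore be checked before any model is fitted.

The results have several limits. The estimator of Theorem 1 does not use the cluster, whereas those of Theorems 2 and 3 do, and we do not prove adaptation outside the setting of Theorem 1. The bound $M_0$ comes from compactness and is not explicit, and we make no claim about the cost of computing the weights in (6). For $p\ge3$, $K_1$ can be found from the ranks of $H_K$ at a random shape, but our closed form determines it only to within one. Limiting distributions, approximate collinearity, and relations that vary with $Z$ are not treated.

## Appendix

### A.1 Assumptions

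(A1) $Z$ is bounded and has a density $f_Z$ that is bounded away from zero on $B$.

(A2) $E\|\xi\|^2<\infty$. On $B$, the smallest eigenvalue of $\Sigma(z)=E(\xi\xi^T|Z=z)$ is bounded away from zero, and $E(\|\xi\|^4|Z=z)$ is bounded.

(A3) $E(\varepsilon|Z,X)=0$, and $E(\varepsilon^2|Z,X)$ is bounded.

(A4) $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, independently of $(Z,X)$. Also $\varrho\le\varrho_0L$, where $\varrho_0=\varrho_0(d,q,D)>0$ is specified in the proof of Lemma A.4.

Condition (A2) asks for nonsingularity only of a basis of the covariates. Condition (A4) is used only for lower bounds. Below, $C$ denotes a finite positive constant, independent of $n$, $\delta$ and the parameters in the class, whose value may change.

We use one fact repeatedly. If a smooth matrix function has constant rank near a point, then every kernel vector at that point extends to a smooth field of kernel vectors nearby. At a regular shape this applies to every matrix formed from columns of $H_K$.

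### A.2 Proof of Theorem 1

**Lemma A.1.** *Under (A1)–(A3), for every $\varphi\in L_2(B;R^r)$ and $F\in\mathcal F$, the weights (6) satisfy*

$$E\Big(n^{-1}\sum\nolimits_iW_iY_i-\int_BF^T\varphi\Big)^2\le Cn^{-1}\|\varphi\|_{L_2}^2.$$

*In particular, $e_n=\|\hat T-T\|$ satisfies $Ee_n^2\le C/n$.*

*Proof.* Given the design, the mean squared error is at most a constant times the minimum of (6). It suffices to bound the expectation of (6) at the weights

$$W_i^*=\xi_i^T\Sigma(Z_i)^{-1}\varphi(Z_i)1(Z_i\in B)/f_Z(Z_i).$$

These satisfy $E\{W^*\xi^TG(Z)\}=\int_BG^T\varphi$. By (A1) and (A2), both $EW^{*2}$ and $E(W^{*2}\|\xi\|^2)$ are at most $C\|\varphi\|_{L_2}^2$.

On $B$, the $\epsilon$-entropy of $\mathcal F$ in the supremum norm is $O(1/\epsilon)$. Hence $\{W^*\xi^TG(Z):G\in\mathcal F\}$ has envelope $C|W^*|\|\xi\|$ and a uniform entropy integral bounded independently of $\varphi$. By Theorem 2.14.1 of van der Vaart and Wellner (1996), the $L_2$ norm of the supremum of the empirical process is at most a constant times this integral times the $L_2$ norm of the envelope. Both terms of (6) therefore have expectation at most $Cn^{-1}\|\varphi\|_{L_2}^2$. ∎

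**Lemma A.2.** *There are $M_0$ and $C$, depending only on $(p,d,D,L,\varrho)$, with the following property. For $M\ge M_0$, $m\in\mathcal M_i$, indices (4) and each $l$, some $y\in R^M$ satisfies $\|y\|\le C$ and $y^Tw_l=1$. If $i=2$, one may also require $y^Tw_k=0$ for all $k\ne l$.*

*Proof.* Let $c$ range over the coordinate vectors if $i=1$, and over the unit sphere if $i=2$. It suffices to bound $\|\sum_lc_lw_l\|$ away from zero. Let $m$ range over the uniform closure of $\mathcal M_i$ on $[-1,1]$. Let $\beta$ range over all unit vectors with $\beta_k^T\beta_l\ge0$, which include those in (4). The set of triples $(c,m,\beta)$ is compact, and $\|\sum_lc_lw_l\|$ is continuous and nondecreasing in $M$. So we need only exclude a triple with $\sum_lc_lw_{lj}=0$ for all $j$.

Linear combinations of the $\phi_j$ approximate every test function on $B$ in the $C^D$ norm. For such a triple, therefore, $\sum_lc_lm_l^{(D)}(z^T\beta_l)=0$ on $B$ in the sense of distributions. Discard the terms with $c_l=0$ and group equal indices. This gives $\sum_{j=1}^kg_j^{(D)}(z^Tb_j)=0$ with pairwise nonparallel $b_j$.

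As in Diaconis and Shahshahani (1984), fix $j$ and differentiate along $k-1$ directions, each orthogonal to one other index but not to $b_j$. Then $g_j^{(D+k-1)}=0$ on $(-1,1)$. Modulo polynomials of degree less than $D$, the $k$ functions $g_j$ thus lie in a space of dimension $k-1$, and are dependent. They are nontrivial combinations of disjoint sets of links, so this contradicts the definition of $\mathcal M_i$. ∎

*Proof of Theorem 1.* Fix $l$ and take $y$ from Lemma A.2. By (5), $T^Ty=a_l\otimes\beta_l$. Hence

$$R_{n,l}(\hat\beta_l)\le R_{n,l}(\beta_l)\le\tau^2,\qquad\tau=C(e_n^2+n^{-1})^{1/2}.$$

Let $\hat y$ attain $R_{n,l}(\hat\beta_l)$. Then $\|\hat y\|\le n^{1/2}\tau$, and

$$\Delta:=\|T^T\hat y-a_l\otimes\hat\beta_l\|\le\tau+e_nn^{1/2}\tau\le Cn^{-1/2}(1+ne_n^2).$$

By Lemma A.1, $E\Delta\le Cn^{-1/2}$.

Write $U^T\hat\beta_l=(x_0,x^T)^T$. By (5), for some $c\in R^d$ the vector

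$$\sum\nolimits_kc_ka_k\otimes(1,\delta\gamma_k^T)^T-a_l\otimes(x_0,x^T)^T$$

has norm $\Delta$. If $\delta>0$, divide the last $p-1$ coordinates of the second factor by $\delta$. The result has norm at most $\Delta/\delta$. It equals $H_{1,l}(\gamma)(c',b)$, where $c'_k=c_k-x_01(k=l)$ and $b_l=x_0\gamma_l-x/\delta$.

By Theorem 4(i), $K_2=1$, so the smallest singular value of $H_{1,l}(\gamma)$ is bounded away from zero on $\Gamma$. Thus $\|b_l\|\le C\Delta/\delta$, that is,

$$\|x-x_0\delta\gamma_l\|\le C\Delta.$$

If $\delta=0$, the same inequality follows from $\|a_l\|\|x\|\le\Delta$. Its left side bounds the distance from $\hat\beta_l$ to the line through $\beta_l$, which is $\sin\angle(\hat\beta_l,\beta_l)$. Take expectations and sum over $l$. ∎

### A.3 Proofs of Theorems 2 and 3

The lower bounds use curves along which low-order moments are constant, a device familiar from finite mixtures (Heinrich and Kahn (2018)) and super-resolution. A *curve of degree $J$* is a smooth map $t\mapsto(\omega(t),\gamma(t))\in R^d\times R^{d(p-1)}$ with $\gamma(0)=\gamma^0$ such that

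$$\sum\nolimits_k\omega_k(t)\,a_k\otimes\nu_J(\gamma_k(t))\quad\text{does not depend on }t. \tag{A.1}$$

It has *type 1* if $\omega(0)=(1,\dots,1)$. It has *type 2* if, for some $l$, $\omega_k(0)=1(k=l)$ and only $\gamma_l$ varies among the $\gamma_k$.

**Lemma A.3.** *For $\gamma^0\in\mathcal G$ there is a curve of type $i$ and degree $J=K_i-1$ with $\dot\gamma(0)\ne0$. If $r<d$, it can be chosen with $\dot\omega(0)\ne0$ as well.*

*Proof.* We first find $(c,b)$ in the kernel of $H_J(\gamma^0)$ such that $b\ne0$, $c\ne0$ if $r<d$, and only one $b_l$ is nonzero if $i=2$. For $J=0$, take any such $b$ and any suitable $c$ with $\sum_kc_ka_k=0$. For $J\ge1$, minimality of $K_i$ gives a nonzero kernel vector, with at most one nonzero $b_l$ if $i=2$. Two cases need attention.

Suppose that $b=0$. Extend $c$ to a field with $\sum_kc_k(\gamma)a_k\otimes\nu_J(\gamma_k)=0$. Differentiate in one coordinate of $\gamma_l$, where $c_l\ne0$. This gives a kernel vector whose only nonzero $b$-block is the $l$-th. Adding a multiple of $(c,0)$ makes its $c$-part nonzero.

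Suppose that $c=0$. Extend $b$ to a field with the same zero blocks such that

$$\sum\nolimits_kb_k(\gamma)^T\nabla P_k(\gamma_k)=0,\qquad P_k=a_k^TP, \tag{A.2}$$

for every $R^r$-valued polynomial $P$ of degree at most $J$. Choose a coordinate $j$ with some $b_{kj}\ne0$. The operator $x_j(x^T\nabla-J)$ preserves these polynomials. Substituting the image of $P$ into (A.2) gives

$$\sum\nolimits_k\big[-Jb_{kj}P_k+\{b_{kj}\gamma_k+(1-J)\gamma_{kj}b_k\}^T\nabla P_k+\gamma_{kj}b_k^T(\nabla^2P_k)\gamma_k\big]=0,$$

where $P_k$ and its derivatives are evaluated at $\gamma_k$. Differentiating (A.2) along $\dot\gamma_k=\gamma_{kj}\gamma_k$ gives

$$\sum\nolimits_k\big[\dot b_k^T\nabla P_k+\gamma_{kj}b_k^T(\nabla^2P_k)\gamma_k\big]=0.$$

The difference of these identities is a kernel vector with $c$-part $(-Jb_{kj})_k\ne0$ and no new nonzero $b$-blocks. Adding a multiple of $(0,b)$ makes its $b$-part nonzero.

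Now regard the sum in (A.1) as a function of $(\omega,\gamma)$ if $i=1$, and of $(\omega,\gamma_l)$ if $i=2$. Its differential is $H_J$ or $H_{J,l}$, with the $k$-th block of $b$-columns multiplied by $\omega_k$. The relevant $\omega_k$ equal one at the initial point, so the rank is constant nearby. By the constant rank theorem, the level set is a manifold whose tangent space is the kernel. It contains a curve with initial velocity $(c,b)$. ∎

**Lemma A.4.** *Assume (A1), (A2) and (A4). Suppose that a curve of type $i$ and degree $K-1$ passes through a shape $\gamma^0$, not necessarily generic. Let $\delta$ be small and $t_n=\min(1,n^{-1/2}\delta^{-K})$. Over $\Theta_\delta\times\mathcal M_i$, the minimax risk for the indices is at least $\delta t_n/C$ if $\dot\gamma(0)\ne0$. The minimax risk for the links is at least $t_n/C$ if $\dot\omega(0)\ne0$.*

*Proof.* Let $\lambda=L/\{2(2d)^q\}$. Choose $\varrho_0>0$ so that $\|\sum_kc_k\lambda\cos(k\,\cdot)\|_{1,D}\ge2\varrho_0L\|c\|$ for all $c\in R^d$. For type 1, put $f_k(x)=f(x)=\lambda\cos x$. For type 2, put $f_k(x)=\lambda\cos kx$ and $f=f_l$. Let $\beta(t)$ and $s_k(t)$ be given by (4) at $\gamma(t)$, and define

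$$m_{k,t}(x)=\big[f_k+\{\omega_k(t)-\omega_k(0)\}f\big](s_k(t)x).$$

For small $t$ and $\delta$ these parameters lie in $\Theta_\delta\times\mathcal M_i$.

Write $z=(u,v^T)^T$. Since $f_k=\omega_k(0)f$ whenever $\gamma_k$ varies, the corresponding function $F_t$ equals

$$\sum\nolimits_k\omega_k(t)\,a_k\,f\{u+\delta\gamma_k(t)^Tv\}$$

plus a term free of $t$. Expand $f(u+y)$ in $y$ to degree $K-1$. By (A.1), the polynomial part contributes a term free of $t$. The remainder is $O(|y|^K)$ and its $y$-derivative is $O(|y|^{K-1})$. Hence $\|F_t-F_0\|\le C|t|\delta^K$ on the support of $Z$. The Kullback–Leibler divergence between the two laws of the sample is at most $Cnt^2\delta^{2K}$.

If $\dot\gamma(0)\ne0$, then $\ell(\beta(t),\beta(0))\ge\delta|t|/C$. Also $s_k(t)-s_k(0)=O(\delta^2|t|)$, so that, uniformly on $[-1,1]$,

$$m_{k,t}-m_{k,0}=t\dot\omega_k(0)f+O(t^2+\delta^2|t|).$$

If $\dot\omega(0)\ne0$, the two sets of links are therefore at distance at least $|t|/C$. Take $t=t_0t_n$ with a small fixed $t_0$. The divergence is then bounded, and Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2) proves both claims. ∎

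*Proof of Theorem 2.* Lemmas A.3 and A.4 give the lower bound. For the upper bound, let $\tilde\gamma$, $\tilde s_k$, $\tilde w_k$ and $\tilde T$ describe the fit at $\tilde\beta$. Since $R_n(\beta)\le e_n$, we have $\|\tilde T-T\|\le2e_n+n^{-1/2}$.

Fix $l$, take $y$ from Lemma A.2, and put $\omega_k=s_k^{-D}y^Tw_k$ and $\tilde\omega_k=\tilde s_k^{-D}y^T\tilde w_k$. The entries of $\{(1,\delta x^T)^T\}^{\otimes D}$ include $\delta^{|j|}x^j$ for every multi-index with $|j|\le K$. Hence

$$\Big\|\sum\nolimits_ka_k\otimes\{\omega_k\nu_K(\gamma_k)-\tilde\omega_k\nu_K(\tilde\gamma_k)\}\Big\|\le C\delta^{-K}\|\tilde T-T\|.$$

Let $c_k=\omega_k-\tilde\omega_k$ and $b_k=\omega_k(\gamma_k-\tilde\gamma_k)$. By Taylor expansion, the vector on the left equals $H_K(\tilde\gamma)(c,b)$ up to an error of norm at most $C\eta\|b\|$, where $C$ does not depend on $\eta$. If $i=2$, only $b_l$ can be nonzero.

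Near $\gamma^0$, the smallest singular value of $H_K$ (for $i=1$) or of $H_{K,l}$ (for $i=2$) is bounded away from zero. For small $\eta$ it follows that $\|b\|\le C\delta^{-K}\|\tilde T-T\|$. Since $\omega_l\ge2^{-D/2}$ and $l$ is arbitrary, Lemma A.1 gives

$$E\|\tilde\gamma-\gamma\|\le Cn^{-1/2}\delta^{-K}. \tag{A.3}$$

Finally, $\ell(\tilde\beta,\beta)\le\delta\max_l\|\tilde\gamma_l-\gamma_l\|\le2\eta\delta$, which yields both terms of the minimum. ∎

*Proof of Theorem 3.* Lemmas A.3 and A.4 give the second term of the lower bound. For the first, start from the parameters at $t=0$ in Lemma A.4, and add to $m_{1,0}$ the functions

$$\epsilon h^q\sum\nolimits_j\tau_j\chi\{(x-x_j)/h\},\qquad\tau_j\in\{0,1\}.$$

Here $\chi\ne0$ is a smooth compactly supported function whose moments of order less than $D$ vanish. The number of terms is of order $1/h$, and their supports are disjoint subsets of $[-1/4,1/4]$. For small $\epsilon$ the links stay in $\mathcal M_i$. The perturbations are orthogonal to polynomials of degree less than $D$, so the loss between two of them is their $L_2$ distance. The divergences are at most $Cn\epsilon^2h^{2q}$. The Varshamov–Gilbert lemma and Fano's inequality, with $h\asymp n^{-1/(2q+1)}$, give the bound $n^{-q/(2q+1)}/C$ (Tsybakov (2009), Section 2.6).

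For the upper bound, the zero estimator has bounded loss, so it suffices to attain $n^{-q/(2q+1)}+n^{-1/2}\delta^{-K}$. Let $\delta_0\le1/4$. Compute $\tilde\gamma$ from the first half of the sample, and condition on that half. Put $f_k(x)=m_k(x/s_k)$, so that $F(u,v)=\sum_ka_kf_k(u+\delta\gamma_k^Tv)$.

Fix $l$. The vectors $a_k\otimes\nu_K(\tilde\gamma_k)$ are columns of $H_{K,l}(\tilde\gamma)$, whose smallest singular value is bounded below. There is therefore an $R^r$-valued polynomial

$$P(x)=\sum\nolimits_{|j|\le K}P_j(x-\tilde\gamma_l)^j,\qquad\|P_j\|\le C,\qquad a_k^TP(\tilde\gamma_k)=1(k=l).$$

Let $\psi$ be a smooth probability density supported in $\{\|v\|\le1/4\}$, and define

$$G_j(x)=(-1)^{|j|}\int F(x-\delta\tilde\gamma_l^Tv,v)\,\partial^j\psi(v)\,dv,\qquad g_k(x)=\int f_k\{x+\delta(\gamma_k-\tilde\gamma_l)^Tv\}\psi(v)\,dv.$$

Integration by parts gives $G_j=\delta^{|j|}\sum_ka_k(\gamma_k-\tilde\gamma_l)^jg_k^{(|j|)}$ in the sense of distributions. Let $\mathcal J$ denote integration from $0$. Then

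$$\sum\nolimits_{|j|\le K}\delta^{-|j|}P_j^T\mathcal J^{|j|}G_j=\sum\nolimits_k\{a_k^TP(\gamma_k)\}g_k+\pi, \tag{A.4}$$

where $\pi$ is a polynomial of degree less than $K\le D$. Since $P$ and $f_l$ are Lipschitz on the relevant sets, the right side differs from $f_l+\pi$ by at most $C\|\tilde\gamma-\gamma\|$, uniformly in $x$.

On the left side of (A.4), replace $G_0$ by its convolution with a bounded kernel of order $q$, supported on $[-1,1]$, with bandwidth $h=n^{-1/(2q+1)}/8$. This changes the value by at most $Ch^q$. For $|x|\le1/2$, the resulting expression has the form $\int F^T\varphi_x$, where $\varphi_x$ is known, is supported in $\{|u|\le11/16,\ \|v\|\le1/4\}\subset B$, and satisfies

$$\|\varphi_x\|_{L_2}\le C(h^{-1/2}+\delta^{-K}).$$

The two terms add because every term of (A.4) that carries a negative power of $\delta$ has been integrated at least once, and so needs no smoothing.

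Estimate this functional by the weights (6) on the second half of the sample, and call the result $\tilde f_l(x)$. By Lemma A.1, its conditional root mean squared error for the functional is at most $C\{(nh)^{-1/2}+n^{-1/2}\delta^{-K}\}$. Put $\tilde m_l(x)=\tilde f_l(\tilde s_lx)$ for $|x|\le1/4$. On this interval $|f_l(\tilde s_lx)-m_l(x)|\le C\|\tilde\gamma-\gamma\|$, and the loss ignores the polynomial $\pi(\tilde s_lx)$. Together with (A.3), this gives

$$E\|\tilde m_l-m_l\|_{1/4,D}\le C\{h^q+(nh)^{-1/2}+n^{-1/2}\delta^{-K}\}.$$

Summing over $l$ completes the proof. ∎

### A.4 Proof of Theorem 4

This proof does not depend on the preceding ones. It uses two published results.

*Rado–Horn theorem* (Horn (1955), Rado (1962)). A finite family of vectors can be partitioned into $N$ linearly independent subfamilies, some possibly empty, if and only if the size of every subfamily is at most $N$ times its rank.

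*Alexander–Hirschowitz theorem* (Alexander and Hirschowitz (1995)), in the form needed here. If $K\ge3$ and $pk<N_K$, there are $x_1,\dots,x_k\in R^{p-1}$ such that the $pk$ columns of $\nu_K(x_j)$ and $\dot\nu_K(x_j)$, $1\le j\le k$, are linearly independent. All exceptional cases of the theorem with $K\ge3$ have $pk\ge N_K$. Real points suffice, because a nonzero polynomial cannot vanish at all real points.

Building a special configuration from a matroid partition is an idea from rigidity theory (Whiteley (1988)). The argument for (ii) is of the classical Terracini type.

*Proof of (i).* Suppose that $H_{K,l}(\gamma)$ is injective and $l\in S$. The $|S|+p-1$ columns belonging to $b_l$ and to $c_k$, $k\in S$, lie in a space of dimension $N_Kr(S)$. So the inequalities are necessary.

Conversely, assume the inequalities and fix $l$. Taking $S=\{l\}$ shows that $K\ge1$. Write $N=N_K$ and $\nu=\nu_K$, and add $p-1$ copies of $a_l$ to the family $a_1,\dots,a_d$. By the Rado–Horn theorem, the enlarged family splits into independent subfamilies $I_1,\dots,I_N$. The $p$ copies of $a_l$ lie in different subfamilies, say $I_1,\dots,I_p$.

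Choose affinely independent $x_1,\dots,x_p\in R^{p-1}$, and put $v_j=\nu(0)+\dot\nu(0)x_j$ for $j\le p$. The values of $\nu$ span $R^N$, so these vectors extend to a basis by $v_j=\nu(x_j)$ for suitable $x_j$, $p<j\le N$. Set $\gamma_l=0$. For $k\ne l$ in $I_j$, set $\gamma_k=\epsilon x_j$ if $j\le p$, and $\gamma_k=x_j$ otherwise.

Let $\Lambda_\epsilon$ be the automorphism of $R^N$ that fixes $\nu(0),v_{p+1},\dots,v_N$ and divides the columns of $\dot\nu(0)$ by $\epsilon$. Then $\Lambda_\epsilon\nu(\epsilon x_j)=v_j+O(\epsilon)$ for $j\le p$. Apply $\mathbf I_r\otimes\Lambda_\epsilon$ to $H_{K,l}(\gamma)$. The $p$ columns belonging to $(c_l,b_l)$ remain a basis of $a_l\otimes\mathrm{span}(v_1,\dots,v_p)$, and we replace them by $a_l\otimes v_1,\dots,a_l\otimes v_p$. Neither step changes the rank.

As $\epsilon\to0$, the columns converge to $\{a_k\otimes v_j:k\in I_j,\ 1\le j\le N\}$. These vectors are independent, so $H_{K,l}(\gamma)$ is injective for small $\epsilon$. The two special cases follow from $N_1=p$, and from $N_K=K+1$ when $p=2$. ∎

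*Proof of (ii).* For any $p$, counting columns shows that injectivity of $H_K$ requires

$$p|S|\le N_K\,r(S)\text{ for all }S,\quad\text{that is,}\quad N_K\ge p\alpha. \tag{A.5}$$

Let $p=2$, and suppose that (A.5) holds but $H_K$ is nowhere injective. Let $S$ be a minimal set such that the matrix $H_S(\gamma)$, with columns $a_l\otimes\nu_K(\gamma_l)$ and $a_l\otimes\dot\nu_K(\gamma_l)$ for $l\in S$, is nowhere injective. Let $V(\gamma)$ be its column space.

Fix $l\in S$ and a shape $\gamma$ that is regular in degree $K$. By minimality of $S$, a nonzero kernel vector of $H_S(\gamma)$ has $(c_l,b_l)\ne0$. If $b_l=0$, extend it to a kernel field with $b_l\equiv0$ and differentiate in $\gamma_l$. This gives a kernel vector whose $b_l$-entry is $c_l\ne0$. In either case there is a kernel vector with $b_l\ne0$. Extending that vector and differentiating in $\gamma_l$ shows that $a_l\otimes\ddot\nu_K(\gamma_l)\in V(\gamma)$.

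Thus, at every regular shape, the columns of $\partial H_S/\partial\gamma_l$ lie in $V(\gamma)$. If $A$ consists of columns of $H_S$ that locally form a basis of $V$, then $\partial A/\partial\gamma_l=AQ$ for a smooth square matrix $Q$. By uniqueness for this linear differential equation, $V$ stays fixed while $\gamma_l$ moves in a small interval. So $V(\gamma)$ contains $a_l\otimes\nu_K(x)$ for all $x$ in that interval, and hence contains $a_l\otimes R^{K+1}$.

This holds for every $l\in S$. Therefore $(K+1)r(S)=\dim V(\gamma)<2|S|$, contradicting (A.5). It follows that $K_1$ is the least $K$ with $K+1\ge2\alpha$. ∎

*Proof of (iii).* Inequality (A.5) gives $K_1\ge K_-$. If $\alpha=1$, the $a_l$ are independent and $H_1$ is injective, so $K_1=K_-=1$.

Let $\alpha>1$ and $k=\lceil\alpha\rceil$. By the Rado–Horn theorem, the $a_l$ split into independent subfamilies $I_1,\dots,I_k$. Suppose that $K\ge3$ and $N_K>pk$. Take $x_1,\dots,x_k$ from the Alexander–Hirschowitz theorem, and put $\gamma_l=x_j$ for $l\in I_j$. Each column of $H_K(\gamma)$ is the tensor product of some $a_l$ with one of $pk$ independent vectors, and the $a_l$ attached to any one of these vectors are independent. Hence $H_K(\gamma)$ is injective, and $K_1\le K$.

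This proves the last assertion. It also applies to $K=K_-+1$, because $K_-\ge2$ and, for $p\ge3$,

$$N_{K_-+1}=N_{K_-}+\binom{K_-+p-1}{p-2}\ge p\alpha+p>pk.\qquad∎$$
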